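\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url,empheq}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
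\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\Reg}{\mathrm{Reg}^{\rm d}}
\newcommand{\Fit}{\mathrm{Fit}^{\rm d}}
\newcommand{\Vio}{\mathrm{Vio}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Bandit Convex Optimization with\\ Zero Fit and Minimax Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies online convex optimization in which the losses and the constraints both change over time, and the learner sees a single value of each loss. For this model of Internet-of-Things (IoT) management, Chen and Giannakis obtained dynamic regret $\cO((1+V)T^{3/4})$ and fit (accumulated constraint violation) $\cO(T^{3/4})$ under Slater's condition, where $T$ is the horizon and $V$ is the path length of the per-slot minimizers. Under the same assumptions, we show that the fit can be made \emph{exactly zero} after a number of slots that depends on neither $T$ nor $V$. Given $V$ and the Slater margin $\eta$, the accompanying dynamic regret in dimension $d$ is $\tilde\cO(d^{3/2}\sqrt T+dT^{2/3}V^{1/3}+d(1+V)/\eta)$. Given neither, zero fit and regret $\tilde\cO(dT^{2/3}\sqrt{1+V})$ are attained for all large $T$. Without Slater's condition, regret $\tilde\cO(d^{3/2}\sqrt T+dT^{2/3}V^{1/3})$ is compatible with total violation $\tilde\cO(d(1+V))$, even when violations are not allowed to cancel. Matching lower bounds determine the tradeoff between regret and fit in every fixed dimension, up to logarithmic factors. The learners are obtained by minimax duality, and are not computationally efficient.
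\end{abstract}

\section{Introduction}

Fog nodes in the Internet-of-Things (IoT) must repeatedly decide how much work to process and how much to offload, before the current demand is known. The quality of a decision is often available only as one measured number, such as the latency it caused. Demand that is left unserved waits in a buffer and has to be served later. Chen and Giannakis \cite{chen2017} cast this task as bandit convex optimization (BCO) with time-varying long-term constraints, building on \cite{zinkevich2003,flaxman2005,mahdavi2012,neely2017}. Their main theorem concerns a saddle-point method with one loss value per slot. Under Slater's condition, it has dynamic regret $\cO((1+V)T^{3/4})$ and fit $\cO(T^{3/4})$, where $V$ is the path length of the benchmark. When $V$ is known, both bounds become $\cO(T^{3/4}(1+V)^{1/4})$.

The \emph{goal} of the present work is to find the best regret and fit that any learner can attain in this model.

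Without time-varying constraints, much better rates are now known. Static regret of order $\sqrt T$ was obtained in \cite{bubeck2015,bubeck2021,lattimore2020}, and the best current bound is $\tilde\cO(d^{3/2}\sqrt T)$ \cite{bakhtiari2026,mt0,he2026}. For dynamic regret, the bound $\cO(T^{3/4}\sqrt{1+V})$ of \cite{zhao2021} needs no knowledge of $V$. For known $V$, an inefficient method in \cite{liu2025} attains $\tilde\cO(d^{5/2}\sqrt T+d^{5/3}T^{2/3}V^{1/3})$. Restarting the newer static methods periodically lowers the two dimension factors to $d^{3/2}$ and $d$. These results do not control the feasibility of the points used for exploration.

With time-varying constraints, progress has mostly relied on gradient feedback. Static regret and violation $\tilde\cO(\sqrt T)$ were obtained in \cite{sinha2024}, and \cite{bala2026} showed that the violation can be smaller in the plane. Dynamic benchmarks were treated in \cite{lekeufack2024,supantha2025,abdullah2026}; for known $V$, the regret and the violation in \cite{lekeufack2024,abdullah2026} are both $\tilde\cO(\sqrt{(1+V)T})$. The one-point methods in \cite{yi2019,garber2024} need only values of the constraints, but their regret and violation exponents are at least $3/4$. Zero long-term violation has been obtained by tightening fixed \cite{mahdavi2012} or stochastic \cite{kim2023} constraints, against a static benchmark. Table~\ref{tab:comp} compares the closest results with ours.

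\begin{table}[t]
\centering
\caption{Bounds in fixed dimension, with logarithms omitted. The violation $\Vio$ allows no cancellation across slots. The dependence on $\eta$ is omitted for \cite{chen2017}.}\label{tab:comp}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Reference & Loss feedback & Slater & Uses $V$ & Regret & Feasibility\\ \hline
\cite{liu2025} & One value & -- & Yes & $\sqrt T+T^{2/3}V^{1/3}$ & No constraints\\
\cite{lekeufack2024,abdullah2026} & Gradient & No & Yes & $\sqrt{(1+V)T}$ & $\Vio$: $\sqrt{(1+V)T}$\\
\cite{garber2024} & One value & No & -- & $T^{3/4}$ (fixed benchmark) & $\Vio$: $T^{7/8}$\\
\cite[Thm.~1]{chen2017} & One value & Yes & No & $(1+V)T^{3/4}$ & Fit: $T^{3/4}$\\
\cite[Cor.~1]{chen2017} & One value & Yes & Yes & $T^{3/4}(1+V)^{1/4}$ & Fit: $T^{3/4}(1+V)^{1/4}$\\ \hline
Theorem~\ref{thm:fit} & One value & Yes & Yes & $\sqrt T+T^{2/3}V^{1/3}+(1+V)/\eta$ & Fit: $0$\\
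Corollary~\ref{cor:agn} & One value & Yes & No & $T^{2/3}\sqrt{1+V}$ & Fit: $0$\\
Theorem~\ref{thm:vio} & One value & No & Yes & $\sqrt T+T^{2/3}V^{1/3}$ & $\Vio$: $1+V$\\ \hline
\end{tabular}
\end{table}

Our contributions are the following.

\textbf{c1)} We construct an exploration rule that learns about the loss, and yet violates every convex constraint essentially no more than the learner's own guess of the benchmark would. This lets us charge the violation to the motion of the benchmark, rather than to the horizon (Section~\ref{sec:method}).

\textbf{c2)} Under the assumptions of \cite{chen2017}, we reduce the fit from $\cO(T^{3/4})$ to zero. The regret is the best rate known without constraints, plus an \emph{additive} term that carries all the dependence on $\eta$. Without Slater's condition, we obtain violation $\tilde\cO(d(1+V))$. In fixed dimension this improves on the bound $\tilde\cO(\sqrt{(1+V)T})$ that was obtained with gradients (Section~\ref{sec:perf}).

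\textbf{c3)} We prove matching lower bounds. They show that the optimal regret, as a function of the permitted fit, has two levels, with a threshold at fit of order $V$ (Section~\ref{sec:perf}).

\emph{Notation}. The Euclidean norm is $\|\cdot\|$, and $[a]^+:=\max\{a,0\}$ acts on each entry of a vector. Logarithms are natural unless a base is shown. Throughout, $T\ge2$ and $L:=\log(2dT)$. In all statements and proofs below, $\cO(\cdot)$ hides absolute constants only, and a tilde also hides powers of $L$. Entropy and mutual information are denoted by $\Ent$ and $I$.

\section{Bandit Learning under Time-Varying Constraints}\label{sec:model}

This section specifies the game, and recalls what its constraints mean in a fog network.

\subsection{The online problem with one-point feedback}

A convex set $\cX\subset\mathbb{R}^d$ and the horizon $T$ are known. In slot $t$, nature selects a loss $f_t:\cX\to\mathbb{R}$, a constraint function $\bg_t=[g_t^1,\ldots,g_t^N]^\top:\cX\to\mathbb{R}^N$, and a benchmark $\bu_t\in\cX$ with $\bg_t(\bu_t)\le\mathbf{0}$. Without seeing them, the learner draws an action $\bx_t\in\cX$. It then observes the number $f_t(\bx_t)$ and the function $\bg_t$. The benchmark is never revealed. The learner's aim is
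\begin{empheq}[box=\fbox]{align}\label{eq:prob}
\min_{\{\bx_t\in\cX\}}\ \sum_{t=1}^Tf_t(\bx_t)\quad\text{subject to}\quad\sum_{t=1}^T\bg_t(\bx_t)\le\mathbf{0}.
\end{empheq}

A \emph{strategy} $\theta$ of nature specifies $(f_t,\bg_t,\bu_t)$ as a function of the past actions $\bx_1,\ldots,\bx_{t-1}$. Randomized strategies are handled by conditioning on their randomness. The \emph{path length} $V_\theta$ is the supremum of $\sum_{t=2}^T\|\bu_t-\bu_{t-1}\|$ over all action sequences. The benchmark of \cite{chen2017} is
\begin{equation}\label{eq:minimizer}
\bu_t=\bx_t^*\in\arg\min\{f_t(\bx):\ \bx\in\cX,\ \bg_t(\bx)\le\mathbf{0}\}.
\end{equation}
Our upper bounds hold for every feasible benchmark, and our lower bounds hold already for \eqref{eq:minimizer}. We write $g_t:=\max_ng_t^n$.

\subsection{Motivating setup: buffers in fog computing}

In the offloading model of \cite{chen2017}, the action lists the workloads that are processed and forwarded, and $f_t(\bx_t)$ is the resulting latency. The number $g_t^n(\bx_t)$ is the work that enters node $n$ minus the work that leaves it. If the buffer of this node starts empty, its content after slot $t$ is $\max_{s\le t}[\sum_{\tau=s}^tg_\tau^n(\bx_\tau)]^+$. Hence the buffer size is governed by the constraint sums over \emph{all windows} of time. We will bound these sums independently of $T$ and of the path length.

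\section{Bandit Methods with Dominated Exploration}\label{sec:method}

The learner is built in three steps: an exploration rule for one slot, a base learner for $T$ slots, and a mechanism that repays violations. We use the normalization in (as1), (as2) and (as4) of Section~\ref{sec:results}.

Set $\kappa:=(2dT)^{-c_0}$, where $c_0\ge3$ is an absolute integer constant fixed in the proof of Lemma~\ref{lem:explore}. Let $\cG\subseteq\cX$ be a $\kappa$-net of $\cX$ with $|\cG|\le(3/\kappa)^d$, and define
\begin{align}
K_0&:=2d\log(1+\kappa^{-2}), & \rho&:=\sqrt{K_0}+\sqrt d, & \lambda&:=\frac{1}{256\rho^2\log(4/\kappa)},\nonumber\\
J&:=\lceil\log_2(1/\kappa)\rceil, & \beta&:=4J/\lambda^2, & \Lambda&:=2\log(T|\cG|).\label{eq:const}
\end{align}
Then $\beta=\cO(d^2L^5)$, $\Lambda=\cO(dL)$, and $1\le D:=\beta\Lambda=\cO(d^3L^6)$. Ties among nearest net points are broken by a fixed order.

\subsection{Exploration dominated by a belief}\label{sec:explore}

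Consider a belief that assigns probabilities $p_w>0$ to finitely many labels $w$, each with a point $\bar\bu_w\in\cX$. Playing $\bar\bu_w$ with probability $p_w$ may reveal little about the loss, while perturbing it outward may violate a constraint. We therefore explore inside the belief.

Lemma~\ref{lem:outlier} provides a group of labels that has at least half of the mass, and whose conditional mean $\bmm$ and covariance $\bSig$ satisfy
\begin{equation}\label{eq:outlier}
(\bar\bu_w-\bmm)^\top(\bSig+\kappa^2\bI)^{-1}(\bar\bu_w-\bmm)\le K_0\quad\text{for every $w$ in the group.}
\end{equation}
Remove this group, renormalize, and repeat until $J$ groups have been removed or no label remains. This yields groups $\cA_j$, $j\ge1$, with moments $(\bmm_j,\bSig_j)$, and a remainder $\cA_0$ of mass at most $\kappa$. The \emph{exploration rule} draws $w$ with probability $p_w$, then draws
\begin{equation}\label{eq:rule}
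\bz\sim\mathcal{N}\Big(\bmm_j,\frac{\lambda}{8}(\bSig_j+\kappa^2\bI)\Big)\ \text{ if }w\in\cA_j,\ j\ge1,\qquad\bz=\bar\bu_w\ \text{ if }w\in\cA_0,
\end{equation}
and plays the point of $\cG$ nearest to $\bz$.

Lemma~\ref{lem:explore} shows that this action is \emph{dominated} by the belief: up to an error $1/T$, no convex $1$-Lipschitz function has a larger mean under the action than under the belief. This covers the violation of a constraint that has not been revealed yet. The Gaussians in \eqref{eq:rule} play the role of the Gaussian core in the kernel method of \cite{bubeck2021}. Here the belief is arbitrary, and need not be close to log-concave.

\subsection{The base learner}\label{sec:base}

The base learner plays in $\cG$ and keeps only a finite summary of the feedback. It draws a bit $Y_t$ with mean $f_t(\bx_t)$, and tabulates
\[
\hat g_t(\bx):=\kappa\big\lceil[g_t(\bx)]^+/\kappa\big\rceil,\qquad\bx\in\cG.
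\]
Since $g_t(\bx)\le\|\bx-\bu_t\|\le1$ and $1/\kappa$ is an integer, $\hat g_t$ takes values in $[0,1]$. The observation is $O_t:=(\bx_t,Y_t,\hat g_t)$, and the history is $\cH_t:=(O_1,\ldots,O_t)$. There are finitely many maps from histories to actions. A \emph{base learner} is a probability distribution on these maps.

For $\epsilon\ge2\kappa$, define the \emph{tracker} $W_t^\epsilon\in\cG$ of the benchmark as follows. If $t\ge2$ and $\|\bu_t-W_{t-1}^\epsilon\|\le\epsilon$, then $W_t^\epsilon:=W_{t-1}^\epsilon$. Otherwise, $W_t^\epsilon$ is the net point nearest to $\bu_t$. In both cases $\|W_t^\epsilon-\bu_t\|\le\epsilon$.

Suppose first that $\theta$ is drawn from a known prior with finite support. Write $\E_t$, $\Prob_t$ and $I_t$ for expectation, probability and mutual information under the law conditioned on the realized history $\cH_{t-1}$. Given a parameter $\gamma>0$, the \emph{Bayesian learner} applies \eqref{eq:rule} in slot $t$ to the belief
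\begin{equation}\label{eq:belief}
p_w:=\Prob_t(W_t^{\epsilon_\theta}=w),\qquad\bar\bu_w:=\E_t[\bu_t\mid W_t^{\epsilon_\theta}=w],\qquad\text{where }\epsilon_\theta:=2\kappa+\sqrt{\frac{DV_\theta}{\gamma T}}.
\end{equation}
The labels are coarse, which limits what has to be learned about the losses. The points are conditional means of the exact benchmark, so by Jensen's inequality the coarseness causes no additional violation. Lemma~\ref{lem:bayes} bounds the regret and the violation of this learner in terms of
\begin{equation}\label{eq:budgets}
R_\gamma(V):=2+\gamma T+\frac{D}{\gamma}+3\sqrt{\frac{DTV}{\gamma}},\qquad B(V):=2+\Lambda+3\Lambda\log(1/\kappa)V=\cO\big(dL(1+LV)\big).
\end{equation}

The prior is then removed by minimax duality, as in \cite{bubeck2015,lattimore2020}. For all $\gamma,\eta>0$, Appendix~\ref{app:fit} shows that some base learner satisfies, for every $\theta$,
\begin{equation}\label{eq:base}
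\E\sum_{t=1}^T\Big(f_t(\bx_t)-f_t(\bu_t)+\frac{\hat g_t(\bx_t)}{\eta}\Big)\le R_\gamma(V_\theta)+\frac{B(V_\theta)}{\eta}.
\end{equation}

\subsection{Repaying violations by convex body chasing}\label{sec:repay}

We use the following theorem of Sellke \cite{sellke2020}. There is a deterministic online algorithm, called here the \emph{chaser}, that starts at any $\bz_1\in\mathbb{R}^d$, receives nonempty compact convex sets $\mathcal{C}_1,\mathcal{C}_2,\ldots$, and moves to a point $\bz_{t+1}\in\mathcal{C}_t$ on receiving $\mathcal{C}_t$. Its total movement is at most $d$ times the length of any path that starts at $\bz_1$ and visits the same sets in order.

Algorithm~\ref{alg:main} feeds the chaser the sets on which the constraints hold with margin $\eta$. It follows the chaser when a scalar backlog $q_t$ is high, and follows the base learner otherwise. The backlog starts at $d+2$, which creates a reserve against later violations. A separate recovery phase for long-term constraints appears in \cite{castiglioni2022}, and chasing was connected to dynamic regret in \cite{bubeck2019}.

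\begin{algorithm}[t]
\caption{Bandit learning with repayment}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} parameters $\gamma$ and $\eta$, a base learner satisfying \eqref{eq:base}, any $\bz_1\in\cX$, and $q_1=d+2$.
\For{$t=1,\ldots,T$}
\If{$q_t>1$} \Comment{repayment slot}
\State Play $\bx_t=\bz_t$. The base learner is paused.
\Else \Comment{learning slot}
\State Play the next action $\bx_t$ of the base learner, and pass it $f_t(\bx_t)$ and $\bg_t$.
\EndIf
\State Give $\mathcal{C}_t=\{\bx\in\cX:g_t(\bx)\le-\eta\}$ to the chaser, and obtain $\bz_{t+1}$.
\State Set $q_{t+1}=[q_t+g_t(\bx_t)]^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:perf}

We first define the metrics, and then state the upper and lower bounds.

\subsection{Regret, fit and violation}

The dynamic regret and the dynamic fit are
\begin{equation}
\Reg_T:=\E\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bu_t)\big),\qquad\Fit_T:=\bigg\|\bigg[\sum_{t=1}^T\bg_t(\bx_t)\bigg]^+\bigg\|.
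\end{equation}
With the benchmark \eqref{eq:minimizer}, these are the metrics of \cite{chen2017}. Zero fit means that the constraint in \eqref{eq:prob} holds exactly. We also consider the \emph{violation}
\begin{equation}
\Vio_T:=\sum_{t=1}^T[g_t(\bx_t)]^+,
\end{equation}
in which a feasible slot cannot compensate for an infeasible one. Note that $\Fit_T\le\sqrt N\,\Vio_T$.

\subsection{Main results}\label{sec:results}

The analysis uses the following conditions.

\noindent\textbf{(as1)} \emph{All functions $f_t$ and $g_t^n$ are convex.}

\noindent\textbf{(as2)} \emph{All functions $f_t$ and $g_t^n$ are $1$-Lipschitz on $\cX$, and $f_t$ takes values in $[0,1]$.}

\noindent\textbf{(as3)} \emph{There is $\eta\in(0,1]$ such that, in every play, some $\tilde\bx\in\cX$ satisfies $\bg_t(\tilde\bx)\le-\eta\mathbf{1}$ for all $t$.}

\noindent\textbf{(as4)} \emph{The set $\cX$ is compact and convex, with diameter at most $1$.}

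The Slater point $\tilde\bx$ is not known to the learner. In \cite{chen2017}, the losses are bounded by $F$, the gradients by $G$, and the actions by $R$. Those assumptions imply ours after dividing the actions by $2R$, the constraints by $2GR$, and the shifted losses $f_t+F$ by $\max\{2F,2GR\}$.

\begin{theorem}[zero fit]\label{thm:fit}
Under (as1)--(as4), Algorithm~\ref{alg:main} with any $\gamma>0$ satisfies, on every sample path and for all $s\le t\le T$,
\begin{equation}\label{eq:window}
\sum_{\tau=1}^t\bg_\tau(\bx_\tau)\le[d-\eta t]^+\mathbf{1}\qquad\text{and}\qquad\sum_{\tau=s}^t\bg_\tau(\bx_\tau)\le(2d+2)\mathbf{1}.
\end{equation}
Against every strategy with path length at most $V$, its dynamic regret satisfies
\begin{equation}\label{eq:general}
\Reg_T\le R_\gamma(V)+\frac{B(V)+2d+2}{\eta}.
\end{equation}
In particular, if $\gamma=\sqrt{D/T}+(DV/T)^{1/3}$ and $T\ge d/\eta$, then
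\begin{empheq}[box=\fbox]{align}\label{eq:main}
\Reg_T=\cO\Big(d^{3/2}L^3\sqrt T+dL^2\,T^{2/3}V^{1/3}+\frac{dL^2(1+V)}{\eta}\Big)\quad\text{and}\quad\Fit_T=0.
\end{empheq}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fit}.
\end{IEEEproof}

The guarantee \eqref{eq:window} does not involve $T$, $V$ or $\gamma$. Thus buffers of a fixed size suffice, however fast the environment changes and however poorly $\gamma$ is tuned. The margin enters \eqref{eq:main} only through the last term. In contrast, running an unconstrained bandit method on the penalized loss $f_t+[g_t]^+/\eta$ multiplies its whole regret bound by a factor of order $1/\eta$.

The main theorem of \cite{chen2017} uses neither $V$ nor $\eta$. The next result is its direct counterpart.

\begin{corollary}[unknown $V$ and $\eta$]\label{cor:agn}
Run Algorithm~\ref{alg:main} with $\gamma=(D/T)^{1/3}$, and with $T^{-1/3}$ in place of $\eta$. Under (as1)--(as4), if $T\ge\max\{\eta^{-3},d^{3/2}\}$, then for every $V$ and every strategy with path length at most $V$,
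\begin{equation}\label{eq:agn}
\Reg_T=\cO\big(dL^2\,T^{2/3}\sqrt{1+V}\big)\qquad\text{and}\qquad\Fit_T=0.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:fit}.
\end{IEEEproof}

Without (as3), a violation may be impossible to repay. It can still be kept nearly proportional to the path length.

\begin{theorem}[no Slater condition]\label{thm:vio}
Assume (as1), (as2) and (as4). For every $V\ge0$, there is a learner with one-point feedback such that, against every strategy with path length at most $V$,
\begin{empheq}[box=\fbox]{align}\label{eq:vio}
\Reg_T=\cO\big(d^{3/2}L^3\sqrt T+dL^2\,T^{2/3}V^{1/3}\big)\quad\text{and}\quad\Vio_T=\cO\big(dL^2(1+LV)\big).
\end{empheq}
The bound on $\Vio_T$ holds on every sample path.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:vio}.
\end{IEEEproof}

Theorem~\ref{thm:vio} does not require the feasible sets of different slots to intersect. We now turn to lower bounds. Let $\mathcal{S}(V,\eta)$ be the set of strategies that satisfy (as1)--(as3), use the benchmark \eqref{eq:minimizer}, and have path length at most $V$.

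\begin{theorem}[lower bounds]\label{thm:lower}
Let $\cX$ be compact and convex with diameter $1$, and let $0\le V\le T$ and $0<\eta\le1/4$. Every learner with one-point feedback satisfies the following, where the suprema are over $\mathcal{S}(V,\eta)$ and $c>0$ is an absolute constant.
\begin{enumerate}
\item[(a)] $\sup\Reg_T\ge c\,(\sqrt T+T^{2/3}V^{1/3})$.
\item[(b)] If $V\ge4$ and $\sup\E[\Fit_T]\le V/64$, then $\sup\Reg_T\ge\min\{T,V/\eta\}/256$.
\item[(c)] If $V\ge4$ and $\sup\E[\Vio_T]\le V/64$, then $\sup\Reg_T\ge T/16$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Let $\mathcal{R}^*(\Phi)$ be the infimum of the worst-case regret on $\mathcal{S}(V,\eta)$, over the learners whose expected fit on this class is at most $\Phi$. The three theorems, together with the trivial bound $\Reg_T\le T$, give the following description.

\begin{corollary}[regret versus fit]\label{cor:frontier}
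Fix $d$ and $N$, and let $\cX$ be as in Theorem~\ref{thm:lower}. For $4\le V\le T$ and $d/T\le\eta\le1/4$,
\begin{equation}
\mathcal{R}^*(\Phi)=
\begin{cases}
\tilde\Theta\big(\min\{T,\ T^{2/3}V^{1/3}+V/\eta\}\big), & 0\le\Phi\le V/64,\\
\tilde\Theta\big(T^{2/3}V^{1/3}\big), & \Phi\ge C\sqrt N\,dL^3V,
\end{cases}
\end{equation}
where $C$ is an absolute constant, and $\tilde\Theta$ hides powers of $L$ and factors that depend only on $d$.
\end{corollary}

\begin{remark}[Optimality]
Up to logarithms, zero fit costs no more than a fit of $V/64$, and it costs nothing when $\eta\ge(V/T)^{2/3}$. Part (a) with $V=1$ shows that the exponent $2/3$ in \eqref{eq:agn} cannot be lowered. Part (c) shows that the linear dependence of $\Vio_T$ on $V$ in \eqref{eq:vio} is needed for sublinear regret. We do not claim that the powers of $d$ and $L$, or the factor $\sqrt{1+V}$ in \eqref{eq:agn}, are optimal.
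\end{remark}

\begin{remark}[Computation]
The base learner solves a zero-sum game of enormous size. Our results identify what the feedback permits, and do not provide a light-weight replacement for the recursions in \cite{chen2017}. With $V=0$ and no constraints, our argument gives another proof of the known rate $\tilde\cO(d^{3/2}\sqrt T)$ \cite{bakhtiari2026,mt0,he2026} in expectation. What is new is its compatibility with \eqref{eq:window} and \eqref{eq:vio} under a moving benchmark.
\end{remark}

\section{Conclusions and Open Directions}

For BCO with time-varying constraints and one loss value per slot, the long-term constraint can be met exactly under Slater's condition, with bounded buffers. Up to logarithms and in fixed dimension, the price is an additive regret of order $(1+V)/\eta$. Without Slater's condition, the optimal regret is compatible with a total violation of order $1+V$. Questions left open here include attaining these pairs in polynomial time, attaining \eqref{eq:main} without knowing $V$, and finding the tradeoff when the constraints are also observed at one point only.

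\appendix

The proofs compare regret with information gain, following \cite{russo2016,bubeck2015,lattimore2020}. The entropy of a changing optimal action was used to bound the information gain in \cite{min2023}. We use such a bound at one scale for the regret, and at all scales simultaneously for the violation.

\subsection{Supporting lemmas}

The first lemma is a regularized form of the outlier removal theorem of \cite{dunagan2004}. We include a short proof.

\begin{lemma}\label{lem:outlier}
Every finite belief $\{(p_w,\bar\bu_w)\}$ on $\cX$ has a group of labels of mass at least $1/2$ that satisfies \eqref{eq:outlier}.
\end{lemma}
\begin{IEEEproof}
For a set $\cA$ of labels with mass $p(\cA)$ and conditional mean $\bmm_\cA$, put $\bM(\cA):=\sum_{w\in\cA}p_w(\bar\bu_w-\bmm_\cA)(\bar\bu_w-\bmm_\cA)^\top$, with $\bM(\emptyset):=\mathbf{0}$. By (as4), $\mathbf{0}\preceq\bM(\cA)\preceq\bI$. Choose $\cA$ to maximize
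\[
\Psi(\cA):=K_0\,p(\cA)-\log\det\big(\bI+\kappa^{-2}\bM(\cA)\big).
\]
The set of all labels has $\Psi\ge K_0/2$, and hence $p(\cA)\ge1/2$.

Fix $w\in\cA$, and put $\ba:=\bar\bu_w-\bmm_\cA$ and $r:=\ba^\top(\bM(\cA)+\kappa^2\bI)^{-1}\ba$. A second-moment matrix is smallest when it is centered at the mean, so $\bM(\cA\setminus\{w\})\preceq\bM(\cA)-p_w\ba\ba^\top$. Maximality and the rank-one determinant formula give
\[
0\ge\Psi(\cA\setminus\{w\})-\Psi(\cA)\ge-K_0p_w-\log(1-p_wr)\ge p_w(r-K_0).
\]
Thus $r\le K_0$. Since $\bSig=\bM(\cA)/p(\cA)\succeq\bM(\cA)$, \eqref{eq:outlier} follows.
\end{IEEEproof}

The next lemma concerns a small step from the Gaussian in \eqref{eq:rule} toward a random point of its group. Such a step spreads the Gaussian out, but changes its density little. The step is the kernel of \cite{bubeck2021}, and the stability of Gaussian-smoothed Hessians is a tool also used in \cite{lattimore2023}.

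\begin{lemma}\label{lem:gauss}
Let $\bu$ be a random vector with mean $\bmm$ and covariance $\mathbf{0}\prec\bS\preceq2\bI$, such that $\|\bS^{-1/2}(\bu-\bmm)\|\le\rho$ surely. Let $\bz\sim\mathcal{N}(\bmm,\lambda\bS/8)$ be independent of $\bu$, and put $\bz':=(1-\lambda)\bz+\lambda\bu$. For every convex $1$-Lipschitz $h:\mathbb{R}^d\to\mathbb{R}$ and every measurable $\chi:\mathbb{R}^d\to\mathbb{R}$,
\begin{align}
\E h(\bz)&\le\E h(\bz')+\kappa,\label{eq:spread}\\
\E\big[|\chi(\bz')|\,\big|\,\bu\big]&\le\sqrt{2\,\E\chi^2(\bz)}.\label{eq:change}
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\ell:=\log(4/\kappa)\ge1$, $s:=1-\lambda$, $\bA:=(\lambda\bS/8)^{1/2}$ and $\bv:=\lambda\bA^{-1}(\bu-\bmm)$. With $\bxi\sim\mathcal{N}(\mathbf{0},\bI)$, we can write $\bz=\bmm+\bA\bxi$ and $\bz'=\bmm+\bA(s\bxi+\bv)$, where
\begin{equation}\label{eq:v}
\E\bv=\mathbf{0},\qquad\E\bv\bv^\top=8\lambda\bI,\qquad\|\bv\|^2\le8\lambda\rho^2=\frac{1}{32\ell}.
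\end{equation}
Note also that $1-s^2\le2\lambda$ and $\lambda\le1/(256d)$.

For fixed $\bv$, the density of $\mathcal{N}(\bv,s^2\bI)$ relative to $\mathcal{N}(\mathbf{0},\bI)$ has second moment
\[
\big(1-(1-s^2)^2\big)^{-d/2}\exp\Big(\frac{\|\bv\|^2}{2-s^2}\Big)\le(1-4\lambda^2)^{-d/2}e^{1/32}\le2.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:change}.

To prove \eqref{eq:spread}, let $\phi(\by):=h(\bmm+\bA\by)$, which is convex and $1$-Lipschitz, and let $F(\by):=\E\phi(\by+s\bxi)$. Then
\begin{equation}\label{eq:F}
\E h(\bz')=\E F(\bv),\qquad\E h(\bz)=\E F\big(\sqrt{1-s^2}\,\bxi\big).
\end{equation}

We first show that the Hessian of $F$ varies slowly. Put $\sigma:=s/\sqrt2\ge1/2$ and $F_0(\by):=\E\phi(\by+\sigma\bxi)$, and fix a unit vector $\be$. The function $F_0$ is smooth and convex, and
\[
0\le\partial_\be^2F_0(\by)=\sigma^{-1}\E\big[\partial_\be\phi(\by+\sigma\bxi)\,\be^\top\bxi\big]\le2.
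\]
Hence $\psi_0:=\partial_\be^2F_0+\kappa$ takes values in $[\kappa,3]$, and $\psi:=\partial_\be^2F+\kappa$ satisfies $\psi(\by)=\E\psi_0(\by+\sigma\bxi)$. For fixed $\by$, the weight $r(\bxi):=\psi_0(\by+\sigma\bxi)/\psi(\by)$ has mean one and is at most $e^\ell$. Differentiating the Gaussian density gives $\nabla\log\psi(\by)=\ba/\sigma$, where $\ba:=\E[r(\bxi)\bxi]$. By Jensen's inequality,
\[
e^{\|\ba\|^2}\le\E\big[r(\bxi)e^{\ba^\top\bxi}\big]\le e^{\ell+\|\ba\|^2/2}.
\]
So $\|\ba\|^2\le2\ell$, and $\log\psi$ is $b$-Lipschitz with $b:=\sqrt{8\ell}$. Since $\be$ was arbitrary, the matrix $\bH:=\nabla^2F(\mathbf{0})+\kappa\bI$ satisfies
\begin{equation}\label{eq:hess}
e^{-b\|\by\|}\bH-\kappa\bI\preceq\nabla^2F(\by)\preceq e^{b\|\by\|}\bH\qquad\text{for all }\by.
\end{equation}

By \eqref{eq:v}, $b\|\bv\|\le1/2$. Taylor's formula, \eqref{eq:v} and the lower bound in \eqref{eq:hess} yield
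\begin{equation}\label{eq:low}
\E F(\bv)-F(\mathbf{0})\ge\tfrac12\E\big[\bv^\top(\tfrac12\bH-\kappa\bI)\bv\big]\ge2\lambda\tr\bH-\kappa.
\end{equation}
On the other hand, $b\sqrt{1-s^2}\,\|\bxi\|\le\|\bxi\|/(4\sqrt d)\le1/8+\|\bxi\|^2/(8d)$. Taylor's formula, the upper bound in \eqref{eq:hess} and rotation invariance yield
\begin{align}
\E F\big(\sqrt{1-s^2}\,\bxi\big)-F(\mathbf{0})&\le\lambda e^{1/8}\,\frac{\tr\bH}{d}\,\E\big[\|\bxi\|^2e^{\|\bxi\|^2/(8d)}\big]\nonumber\\
&=\lambda e^{1/8}\Big(1-\frac1{4d}\Big)^{-d/2-1}\tr\bH\le\lambda e^{1/8}\Big(\frac43\Big)^{3/2}\tr\bH\le2\lambda\tr\bH.\label{eq:up}
\end{align}
Combining \eqref{eq:F}, \eqref{eq:low} and \eqref{eq:up} proves \eqref{eq:spread}.
\end{IEEEproof}

We can now prove that the exploration rule is both dominated and informative.

\begin{lemma}\label{lem:explore}
Let $\bx\in\cG$ be drawn by the exploration rule from the belief $\{(p_w,\bar\bu_w)\}$. Every convex $1$-Lipschitz $h:\cX\to\mathbb{R}$ satisfies
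\begin{equation}\label{eq:dom}
\E h(\bx)\le\sum_wp_wh(\bar\bu_w)+\frac1T.
\end{equation}
Moreover, let $f_w:\cX\to[0,1]$ be convex and $1$-Lipschitz, and put $\bar f:=\sum_wp_wf_w$ and $\nu:=\sum_wp_w(f_w-\bar f)^2$. Then
\begin{equation}\label{eq:ratio}
\E\bar f(\bx)-\sum_wp_wf_w(\bar\bu_w)\le\sqrt{\beta\,\E\nu(\bx)}+\frac1T.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Extend $h$ to $\mathbb{R}^d$ by $\bz\mapsto\min_{\by\in\cX}\{h(\by)+\|\bz-\by\|\}$, which is convex and $1$-Lipschitz. Extend each $f_w$ in the same way, and define $\bar f$ and $\nu$ from the extensions. Any two extended losses differ by at most $1$ everywhere, so $\nu$ is $4$-Lipschitz.

Let $P_j$ be the mass of $\cA_j$. Fix a group $j\ge1$, and let $\E^j$ denote expectation over three independent variables: a label $w$ drawn from the belief conditioned on $\cA_j$, a uniform unit vector $\be$, and the Gaussian $\bz$ of this group. The vector $\bu:=\bar\bu_w+\kappa\sqrt d\,\be$ has mean $\bmm_j$ and covariance $\bS=\bSig_j+\kappa^2\bI\preceq2\bI$. By \eqref{eq:outlier}, $\|\bS^{-1/2}(\bu-\bmm_j)\|\le\sqrt{K_0}+\sqrt d=\rho$. Thus Lemma~\ref{lem:gauss} applies.

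By \eqref{eq:spread} and convexity, $\E^jh(\bz)\le(1-\lambda)\E^jh(\bz)+\lambda\E^jh(\bu)+\kappa$. Since $\lambda\sqrt d\le1$, this gives $\E^jh(\bz)\le\E^jh(\bar\bu_w)+2\kappa/\lambda$. On $\cA_0$ we have $\bz=\bar\bu_w$. Hence the mixture \eqref{eq:rule} satisfies
\begin{equation}\label{eq:domz}
\E h(\bz)\le\sum_wp_wh(\bar\bu_w)+2\kappa/\lambda.
\end{equation}
The extension of $h=0$ is the distance to $\cX$. For this choice, \eqref{eq:domz} implies
\begin{equation}\label{eq:round}
\E\|\bx-\bz\|\le2\kappa/\lambda+\kappa\le3\kappa/\lambda.
\end{equation}
Therefore \eqref{eq:dom} holds with the error $5\kappa/\lambda$ in place of $1/T$.

For \eqref{eq:ratio}, let $\bar f_j:=\sum_{w\in\cA_j}p_wf_w/P_j$. Convexity and \eqref{eq:spread} give, respectively,
\[
\E^jf_w(\bz')\le(1-\lambda)\E^j\bar f_j(\bz)+\lambda\E^jf_w(\bar\bu_w)+\kappa,\qquad\E^j\bar f_j(\bz')\ge\E^j\bar f_j(\bz)-\kappa.
\]
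Subtract these, apply \eqref{eq:change} for each fixed $(w,\be)$, and use the concavity of the square root. This yields
\begin{equation}\label{eq:group}
\lambda\,\E^j\big[\bar f_j(\bz)-f_w(\bar\bu_w)\big]\le\E^j\big[(\bar f_j-f_w)(\bz')\big]+2\kappa\le\sqrt{2\,\E^j(f_w-\bar f_j)^2(\bz)}+2\kappa.
\end{equation}
Since $w$ and $\bz$ are independent under $\E^j$,
\[
\nu_j:=\E^j(f_w-\bar f)^2(\bz)=\E^j(f_w-\bar f_j)^2(\bz)+\E^j(\bar f_j-\bar f)^2(\bz).
\]
Using $1+\sqrt2/\lambda\le2/\lambda$, we deduce from \eqref{eq:group} that
\[
\E^j\big[\bar f(\bz)-f_w(\bar\bu_w)\big]\le\frac2\lambda\sqrt{\nu_j}+\frac{2\kappa}{\lambda}.
\]
Under the mixture, $\E\nu(\bz)\ge\sum_{j\ge1}P_j\E^j\nu(\bz)\ge\sum_{j\ge1}P_j^2\nu_j$. Thus $\sum_{j\ge1}P_j\sqrt{\nu_j}\le\sqrt{J\,\E\nu(\bz)}$. The remainder $\cA_0$ contributes at most $P_0\le\kappa$, and so
\[
\E\bar f(\bz)-\sum_wp_wf_w(\bar\bu_w)\le\sqrt{\beta\,\E\nu(\bz)}+3\kappa/\lambda.
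\]
By \eqref{eq:round}, replacing $\bz$ with $\bx$ gives \eqref{eq:ratio} with the error $6\kappa/\lambda+\sqrt{12\beta\kappa/\lambda}$ in place of $1/T$.

By \eqref{eq:const}, both errors are at most $C'\sqrt{\kappa d^3\log^7(1/\kappa)}$, where $C'$ does not depend on $c_0$. They are therefore at most $1/T$ once $c_0$ is a sufficiently large absolute constant.
\end{IEEEproof}

The next lemma bounds the information that can be collected about a tracker.

\begin{lemma}\label{lem:info}
Let $\theta$ have a finitely supported prior, and let $\epsilon\ge2\kappa$ be a constant or a function of $\theta$. For every base learner and every $s\le T$,
\begin{equation}\label{eq:info}
\E_s\sum_{t=s}^TI_t(W_t^\epsilon;O_t)\le\Lambda\,\E_s\Big[1+\frac{V_\theta}{\epsilon}\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Work under $\Prob_s$, and drop the superscript $\epsilon$. Between two consecutive resets of the tracker, the benchmark travels more than $\epsilon-\kappa\ge\epsilon/2$. So the tracker changes at most $2V_\theta/\epsilon$ times.

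The left side of \eqref{eq:info} equals $\sum_{t\ge s}[\Ent(W_t\mid\cH_{t-1})-\Ent(W_t\mid\cH_t)]$. For $t>s$, we have $\Ent(W_t\mid\cH_{t-1})\le\Ent(W_{t-1}\mid\cH_{t-1})+\Ent(W_t\mid W_{t-1})$. The sum telescopes, and is at most $\log|\cG|+\sum_{t>s}\Ent(W_t\mid W_{t-1})$.

Consider the sub-probability distribution that gives mass $1-1/T$ to $W_{t-1}$ and mass $1/(T|\cG|)$ to every other net point. Entropy is at most cross-entropy, so
\[
\Ent(W_t\mid W_{t-1})\le\frac1{T-1}+\Prob_s(W_t\ne W_{t-1})\log(T|\cG|).
\]
The total is at most $\log|\cG|+1+\log(T|\cG|)\,\E_s[2V_\theta/\epsilon]$, which proves \eqref{eq:info}.
\end{IEEEproof}

\begin{lemma}\label{lem:bayes}
For every finitely supported prior, every $\gamma>0$ and every $s\le T$, the Bayesian learner satisfies
\begin{align}
\E\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bu_t)\big)&\le\E R_\gamma(V_\theta),\label{eq:breg}\\
\E_s\sum_{t=s}^T\hat g_t(\bx_t)&\le\E_sB(V_\theta).\label{eq:bvio}
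\end{align}
\end{lemma}
\begin{IEEEproof}
Given $\cH_{t-1}$, the triple $(f_t,\bg_t,\bu_t)$ and all trackers in slot $t$ are functions of $\theta$, while $\bx_t$ is independent of $\theta$.

\emph{Regret.} Write $W:=W_t^{\epsilon_\theta}$, and apply Lemma~\ref{lem:explore} with $f_w:=\E_t[f_t\mid W=w]$. By Jensen's inequality, $\E_t\|\bar\bu_W-W\|\le\E_t\|\bu_t-W\|\le\E_t\epsilon_\theta$. Therefore
\[
\E_tf_t(\bx_t)=\E_t\bar f(\bx_t),\qquad\sum_wp_wf_w(\bar\bu_w)=\E_tf_t(\bar\bu_W)\le\E_tf_t(\bu_t)+2\E_t\epsilon_\theta.
\]
Given $\bx_t$ and $W=w$, the bit $Y_t$ has mean $f_w(\bx_t)$. Pinsker's inequality gives $I_t(W;O_t)\ge I_t(W;Y_t\mid\bx_t)\ge2\E_t\nu(\bx_t)$. Hence \eqref{eq:ratio} implies
\[
\E_t\big[f_t(\bx_t)-f_t(\bu_t)\big]\le\sqrt{\beta I_t(W;O_t)}+2\E_t\epsilon_\theta+1/T.
\]
Sum over $t$, and use the Cauchy--Schwarz inequality and Lemma~\ref{lem:info}. The left side of \eqref{eq:breg} is then at most
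\[
1+2T\,\E\epsilon_\theta+\sqrt{DT\,\E[1+V_\theta/\epsilon_\theta]}\le1+\gamma T+\frac D\gamma+\E\Big[2T\epsilon_\theta+\frac{DV_\theta}{\gamma\epsilon_\theta}\Big].
\]
The choice of $\epsilon_\theta$ in \eqref{eq:belief} and $4\kappa T\le1$ give \eqref{eq:breg}.

\emph{Violation.} Under $\Prob_t$, let $\theta'$ be an independent copy of $\theta$. Let $\bu_t'$ be its benchmark in slot $t$ along the realized past actions. Apply \eqref{eq:dom} to each possible function $[g_t]^+$, and then apply Jensen's inequality to the conditional means $\bar\bu_w$. This gives
\begin{equation}\label{eq:layer}
\E_t\hat g_t(\bx_t)\le\kappa+\frac1T+\E_t[g_t(\bu_t')]^+\le7\kappa+\frac1T+3\int_{2\kappa}^{1/3}\Prob_t\big(g_t(\bu_t')>3\epsilon\big)\,d\epsilon,
\end{equation}
where the second step uses $g_t\le1$.

Fix a constant $\epsilon\ge2\kappa$, let $a:=\Prob_t(g_t(\bu_t')>3\epsilon)$, and consider the event $\{\hat g_t(W_t^\epsilon)>2\epsilon\}$. Under the joint law of $(\hat g_t,W_t^\epsilon)$ it has probability zero, since feasibility of $\bu_t$ gives $\hat g_t(W_t^\epsilon)\le\epsilon+\kappa$. Under the product of the two marginals it has probability at least $a$, since the tracker of $\theta'$ lies within $\epsilon$ of $\bu_t'$. The data processing inequality yields
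\[
I_t(W_t^\epsilon;O_t)\ge I_t(W_t^\epsilon;\hat g_t)\ge-\log(1-a)\ge a.
\]
Insert this in \eqref{eq:layer}, sum over $t\ge s$, and apply Lemma~\ref{lem:info} for each $\epsilon$. As $7\kappa T\le1$, we obtain
\[
\E_s\sum_{t=s}^T\hat g_t(\bx_t)\le2+3\Lambda\int_{2\kappa}^{1/3}\Big(1+\frac{\E_sV_\theta}{\epsilon}\Big)d\epsilon\le\E_sB(V_\theta).
\]
\end{IEEEproof}

The last lemma is the form of the minimax theorem that we need.

\begin{lemma}\label{lem:minimax}
Let $\Gamma(\pi,\theta)$ be a real payoff that is affine in the base learner $\pi$, where $\theta$ ranges over any set of strategies. Suppose that for every finitely supported prior, some $\pi$ has $\E\,\Gamma(\pi,\theta)\le0$. Then a single $\pi$ has $\Gamma(\pi,\theta)\le0$ for all $\theta$.
\end{lemma}
\begin{IEEEproof}
The base learners form a finite-dimensional simplex, in which each set $\{\pi:\Gamma(\pi,\theta)\le0\}$ is closed. By von Neumann's theorem for matrix games, any finitely many of these sets intersect. By compactness, all of them do.
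\end{IEEEproof}

The Bayesian learner is a base learner, because its action at every possible history can be drawn independently in advance. At histories of probability zero it may play any net point.

\subsection{Proof of Theorem \ref{thm:fit} and Corollary \ref{cor:agn}}\label{app:fit}

Let $\Gamma$ be the left side of \eqref{eq:base} minus its right side, and let $\theta$ range over all strategies that satisfy (as1) and (as2). Lemmas~\ref{lem:bayes} and \ref{lem:minimax} show that a base learner satisfying \eqref{eq:base} exists.

\textbf{Dynamic fit.} Every $\mathcal{C}_t$ contains $\tilde\bx$, so the movements $\Delta_t:=\|\bz_{t+1}-\bz_t\|$ of the chaser satisfy $\sum_t\Delta_t\le d\|\tilde\bx-\bz_1\|\le d$. In a repayment slot, $g_t(\bx_t)\le g_t(\bz_{t+1})+\Delta_t\le-\eta+\Delta_t$ and $q_t>1\ge\eta$. Since $q_{t+1}-q_t=\max\{g_t(\bx_t),-q_t\}$, we have
\begin{equation}\label{eq:drift}
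g_t(\bx_t)\le q_{t+1}-q_t\le
\begin{cases}
-\eta+\Delta_t & \text{in a repayment slot},\\
[g_t(\bx_t)]^+\le1 & \text{in a learning slot}.
\end{cases}
\end{equation}
If slots $1,\ldots,t$ are all repayment slots, then $q_{t+1}\le q_1+d-\eta t$. Otherwise, the backlog is at most $2$ just after the last learning slot among them, and it grows by at most $d$ afterwards. In that case $q_{t+1}\le d+2=q_1$. In both cases,
\[
q_{t+1}\le q_1+[d-\eta t]^+\le2d+2.
\]
By \eqref{eq:drift}, $\sum_{\tau=s}^tg_\tau^n(\bx_\tau)\le q_{t+1}-q_s$ for every $n$. Taking $s=1$ gives the first bound in \eqref{eq:window}, and $q_s\ge0$ gives the second.

\textbf{Dynamic regret.} Let $\mathcal{T}$ be the set of learning slots. Summing \eqref{eq:drift} over all slots and using $q_{T+1}\ge0$, we find
\[
\eta\,(T-|\mathcal{T}|)\le2d+2+\sum_{t\in\mathcal{T}}\hat g_t(\bx_t).
\]
Each repayment slot adds at most $1$ to the regret. Hence
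\begin{equation}\label{eq:split}
\Reg_T\le\E\sum_{t\in\mathcal{T}}\Big(f_t(\bx_t)-f_t(\bu_t)+\frac{\hat g_t(\bx_t)}{\eta}\Big)+\frac{2d+2}{\eta}.
\end{equation}

Although $\mathcal{T}$ is random, \eqref{eq:base} applies to this sum. For fixed $\theta$, the backlog and the chaser are deterministic functions of the past actions. So the triple presented in the next learning slot is determined by the previous actions of the base learner. After the last learning slot, pad the game of the base learner to $T$ slots with zero losses, zero constraints and an unchanged benchmark (any fixed point, if $\mathcal{T}$ is empty). This defines a strategy that satisfies (as1) and (as2). Its path length is at most $V$ by the triangle inequality, and the padded slots contribute nothing to \eqref{eq:base}. Since $R_\gamma$ and $B$ are nondecreasing, \eqref{eq:base} and \eqref{eq:split} give \eqref{eq:general}.

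For $\gamma=\sqrt{D/T}+(DV/T)^{1/3}$, we have
\begin{equation}\label{eq:tuned}
R_\gamma(V)\le2+2\sqrt{DT}+4(DV)^{1/3}T^{2/3},
\end{equation}
and \eqref{eq:main} follows from $D=\cO(d^3L^6)$ and \eqref{eq:budgets}.

\textbf{Proof of Corollary \ref{cor:agn}.} Since $T^{-1/3}\le\eta$, (as3) holds with margin $T^{-1/3}$. Since $T^{2/3}\ge d$, \eqref{eq:window} gives zero fit. By \eqref{eq:general},
\[
\Reg_T=\cO\big(D^{1/3}T^{2/3}\sqrt{1+V}+D^{2/3}T^{1/3}+dL^2(1+V)T^{1/3}\big).
\]
This implies \eqref{eq:agn} when $D\le T$ and $1+V\le T^{2/3}$. In the remaining cases, \eqref{eq:agn} follows from $\Reg_T\le T$.

\subsection{Proof of Theorem \ref{thm:vio}}\label{app:vio}

Choose $\gamma$ as in \eqref{eq:tuned}. Put $\bar B:=\lceil\log_2T\rceil(2B(V)+1)$, and let $\mathcal{E}$ be the event that $\sum_t\hat g_t(\bx_t)>\bar B$.

Consider the Bayesian learner for a finitely supported prior on strategies with $V_\theta\le V$. Divide time into stages, where a stage is completed as soon as its own sum of $\hat g_t(\bx_t)$ exceeds $2B(V)$. The stage boundaries are stopping times for the history. By \eqref{eq:bvio} and Markov's inequality, each stage is completed with conditional probability at most $1/2$. A stage contributes at most $2B(V)+1$ to the sum, so $\mathcal{E}$ requires at least $\lceil\log_2T\rceil$ completed stages. Therefore $\Prob(\mathcal{E})\le1/T$.

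By \eqref{eq:breg} and Lemma~\ref{lem:minimax}, some base learner satisfies
\begin{equation}\label{eq:cap}
\E\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bu_t)\big)+2T\,\Prob(\mathcal{E})\le R_\gamma(V)+2\qquad\text{whenever }V_\theta\le V.
\end{equation}
Follow this learner until the running sum of $\hat g_t(\bx_t)$ exceeds $\bar B$. If that happens, start the chaser at any point of $\cX$. In each remaining slot, play its position $\bz_t$, and then give it the set $\{\bx\in\cX:g_t(\bx)\le0\}$.

\textbf{Dynamic regret.} Run the modified and the unmodified learner with the same randomness. Their plays coincide outside $\mathcal{E}$. On $\mathcal{E}$, their realized regrets differ by at most $2T$. Thus \eqref{eq:cap} gives $\Reg_T\le R_\gamma(V)+2$, and \eqref{eq:tuned} applies.

\textbf{Violation.} Up to the switch, the violation is at most $\bar B+1$. After it, $[g_t(\bz_t)]^+\le\|\bz_{t+1}-\bz_t\|$. The benchmark visits all the requested sets, so the chaser moves at most $d(1+V)$ in total. On every sample path,
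\[
\Vio_T\le\bar B+1+d(1+V)=\cO\big(dL^2(1+LV)\big).
\]

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Choose $\ba,\mathbf{b}\in\cX$ at distance $1$. The $1$-Lipschitz map $\bx\mapsto x:=(\mathbf{b}-\ba)^\top(\bx-\ba)$ sends $\cX$ onto $[0,1]$. All functions below depend only on $x$, all $N$ constraints are equal, and the minimizers are taken on the segment from $\ba$ to $\mathbf{b}$. We draw a sequence in $\mathcal{S}(V,\eta)$ at random before the game. A lower bound on the average over this draw is a lower bound on the supremum.

\textbf{Part (a).} We use the standard reduction to repeated two-hypothesis tests; see, e.g., \cite{besbes2015}. Put $K:=\max\{1,\lfloor(V^2T)^{1/3}\rfloor\}\le T$, $n:=\lfloor T/K\rfloor\ge T/(2K)$, and $\delta:=1/(8\sqrt n)$. In each of $K$ blocks of $n$ slots, let $x_t^*=1/2\pm\delta$, with an independent fair sign for each block. Any leftover slots keep the last sign. Set
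\[
g_t:=-1,\qquad f_t(x):=\tfrac12|x-x_t^*|+\tfrac14+\zeta_t,
\]
where the $\zeta_t$ are independent with density $\varphi(y)=4\cos^2(2\pi y)$ on $[-1/4,1/4]$. Then (as1)--(as3) hold. The path length is at most $2\delta(K-1)$, which is zero if $K=1$, and is at most $K^{3/2}/\sqrt T\le V$ otherwise.

Fix a block, and condition on the earlier blocks and on the randomness of the learner. At any action, the two signs give observation densities that are translates of $\varphi$ by amounts differing by at most $\delta$. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb{R}$, with $\int((\sqrt\varphi)')^2=4\pi^2$. So the Hellinger affinity of the two densities is at least $1-2\pi^2\delta^2$. Integrating out the observations one at a time, the two laws $P_\pm$ of the observations in the block satisfy
\[
\int\sqrt{dP_+dP_-}\ge(1-2\pi^2\delta^2)^n\ge\frac23,\qquad\int\min\{dP_+,dP_-\}\ge\frac12\Big(\int\sqrt{dP_+dP_-}\Big)^2\ge\frac29.
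\]
For every action, the regrets under the two signs add up to at least $\delta$. Hence each slot of the block has average regret at least $\delta/9$. The leftover slots have nonnegative regret. The total is at least $Kn\delta/9\ge\sqrt{KT/2}/72$. Since $K\ge\max\{1,(V^2T)^{1/3}/2\}$, part (a) follows.

\textbf{Parts (b) and (c).} Put $K:=\lfloor V/4\rfloor\ge V/8$ and $p:=K/T\le1/4$. Mark each slot independently with probability $p$, and call the first $K$ marked slots \emph{shocks}. Set
\[
f_t(x):=1-x,\qquad g_t(x):=\begin{cases}x-\eta & \text{in a shock},\\ \eta(x-1) & \text{otherwise}.\end{cases}
\]
The point $0$ satisfies (as3). The minimizer is $\eta$ in a shock and $1$ otherwise, so the path length is at most $2K\le V$.

Let $M$ be the number of marked slots, and let $S:=\min\{M,K\}$ be the number of shocks. Since $\E M=K$, we have $\E[K-M]^+=\frac12\E|M-K|\le\sqrt K/2$. Thus $\E S\ge K/2$.

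Write $y_t:=1-x_t$, and let $s_t$ be the indicator of a shock. The average regret is $\bar R=\E\sum_ty_t-(1-\eta)\E S$. The mark of slot $t$ is independent of $y_t$, so $\E[s_ty_t]\le p\,\E y_t$. Moreover,
\[
g_t(x_t)\ge s_t(1-\eta-y_t)-\eta y_t,\qquad[g_t(x_t)]^+\ge s_t(1-\eta-y_t).
\]
Summing, taking expectations and eliminating $\E\sum_ty_t$, we obtain
\begin{align*}
\E[\Fit_T]+(\eta+p)\bar R&\ge(1-\eta)(1-\eta-p)\,\E S\ge3K/16,\\
\E[\Vio_T]+p\bar R&\ge(1-\eta)(1-p)\,\E S\ge3K/16.
\end{align*}
Note that $V/64\le K/8$. Under the hypothesis of (b), the first line gives $\bar R\ge K/(16(\eta+p))\ge\min\{T,V/\eta\}/256$. Under the hypothesis of (c), the second line gives $\bar R\ge K/(16p)=T/16$. This completes the proof.

\end{document}
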